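\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\spc}{\operatorname{sp}}
\newcommand{\mix}{m_C^{\mathrm{mix}}}
\newcommand{\Z}{\mathbb Z}

\title{Iterated random computation pays for space rather than time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Bloem showed that noise, passed repeatedly through independently sampled LSTMs of fixed size, dominates the output of a universal Turing machine run for $T$ steps, with a loss of $O(T)$ bits. We show that the loss of this process is governed by the memory $S$ of the computation. If the length of the noise has a polynomial tail, the loss is $O(S\log(2T/S))$. With a standard heavy-tailed length and a readout that recognizes a start mark, it is $O(S+\log T)$. The number of iterations falls to the same orders. For finite-precision networks we prove that a loss of $\Omega(S)$ is unavoidable, for any number of iterations and any length distribution. The second bound is therefore optimal whenever $\log T\le S\le T$. We also place the geometric mixture of the iterates between two priors that penalize programs exponentially in their memory use.
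\end{abstract}

\section{Introduction}

Synthetic data is useful for pre-training only if the generator gives enough probability to the structure that the model will meet later. One way to certify this is \emph{domination}: a generator $\mu$ dominates a source $q$ with constant $\kappa$ if $\mu(x)\ge\kappa\,q(x)$ for all $x$. A model that has learned $\mu$ then needs at most $-\log\kappa$ more bits than $q$ to encode any string. We call $-\log\kappa$ the \emph{loss}.

Bloem \cite{bloem} proposed a very simple generator: start with noise, apply a randomly initialized LSTM, and repeat with a fresh network each time. The main theorem of that paper \cite[Theorem~4.5]{bloem} says that $T+2$ iterations dominate the output of a universal machine run for $T$ steps. Its proof needs a lucky network for each step of the machine, so the constant is exponentially small in $T$.

A loss proportional to $T$ says little about prediction. A machine prints at most $T$ bits in $T$ steps, so plain noise with a geometric length already achieves loss $O(T)$. Can iteration do fundamentally better, and what is the best it can do?

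We answer both questions while keeping the networks independent, fixed in size and finite in precision. The earlier proof lays the machine's memory along the string and its time along the iterations. We exchange these roles. The difficulty is that a network can send information only to later networks, so the simulated memory has no feedback between its parts.

Write $m^{T,S}$ for the universal distribution restricted to time $T$ and work space $S$. Neither the random input nor the output counts toward $S$. Our contributions are as follows.
\begin{enumerate}
\item We show that $O(S\log(2T/S))$ iterations dominate $m^{T,S}$, with a loss of the same order if the noise length has a polynomial tail (Theorem~\ref{thm:doubling}). At $S=T$ this is the order of Bloem's bound. For $S=o(T)$ it is smaller.
\item With longer noise, we reduce both quantities to $O(S+\log T)$ (Theorem~\ref{thm:main}). A loss of $O(n)$ bits, which bought $n$ steps of computation before, now buys $2^n$ steps in space $n$.
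\item We prove a matching lower bound $\Omega(S)$ for every iterate, and for every mixture or limit of iterates (Theorem~\ref{thm:lower}). In particular no such limit dominates the unbounded universal distribution, a point that \cite{bloem} discusses without proof.
\item We bound the geometric mixture of the iterates from both sides by priors that charge for memory (Theorem~\ref{thm:mix}). It follows that every program $w$ with running time $t$ has its output encoded in $O(|w|+\sqrt{t\log t})$ bits (Corollary~\ref{cor:sqrt}).
\end{enumerate}

\section{Preliminaries}

We follow the framework of \cite{bloem}; see \cite{livitanyi} for background. Logarithms are binary. The letter $c$ denotes positive constants, which may change from line to line. Constants may depend on the universal machine and the generator, but never on $S$, $T$, $n$ or $x$.

\paragraph{Machines} Our Turing machines are prefix-free. They have a one-way input tape, some work tapes, and a write-only output tape that receives at most one bit per step. (A rewritable output tape can be treated as a work tape and copied out at the end.) The space of a run is the largest number of cells it scans on any one work tape.

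Fix a universal machine $U$. For a halting program $w$, write $t(w)$ and $\spc(w)$ for its time and space, so that $1\le\spc(w)\le t(w)$. For integers $1\le S\le T$ put
\[
m^{T,S}(x)=\sum\bigl\{2^{-|w|} : U(w)=x,\ t(w)\le T,\ \spc(w)\le S\bigr\}.
\]
Thus $m^{T,T}$ is the time-bounded universal distribution. Dropping both bounds gives the universal distribution $m$.

We take $U$ to be efficient, as the usual multitape construction is. That is, for each machine $M$ there are a string $i$ and a constant $c$ such that, if $M(w)=x$ in time $t$ and space $s$, then $U(iw)=x$ in space $cs$ and time $ct^2$. If $M$ has at most two work tapes, the time is at most $ct$.

\paragraph{Networks} A \emph{token} is a block of $d$ bits. A single-layer LSTM cuts its input into tokens $\mathbf x_1,\mathbf x_2,\dots$, dropping an incomplete last token. From $\mathbf c_0=\mathbf h_0=0$ it computes
\[
\mathbf c_t=\sigma(A_f)\odot\mathbf c_{t-1}+\sigma(A_i)\odot\tanh(A_g),\qquad
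\mathbf h_t=\sigma(A_o)\odot\tanh(\mathbf c_t),
\]
where $\sigma$ is the logistic function and each $A$ is affine in $(\mathbf h_{t-1},\mathbf x_t)$. The $t$-th output token is an affine function of $\mathbf h_t$, thresholded at $1/2$. The parameters are drawn from a non-degenerate Gaussian, and all numbers are rounded to a fixed finite format. The token size, the width and the precision are sufficiently large constants, chosen in that order once $U$ is fixed.\footnote{The construction in \cite{bloem} uses $d=16$. It also appends a fixed number of padding tokens in each pass, which would affect none of our proofs.}

Two bits of each token form the \emph{output wire}. It holds $0$, $1$, a padding symbol $\square$, or a start mark $\#$. The \emph{readout} $r$ returns the bits on this wire after the last $\#$, or all of them if there is no $\#$, with padding deleted. In \cite{bloem} the readout is specified only on well-formed tape contents, and the start mark is our convention. Theorem~\ref{thm:doubling} does not use it.

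\paragraph{Iteration} The noise distribution is $p_u(u)=\pi(|u|)2^{-|u|}$ for some distribution $\pi$ on lengths, which \cite{bloem} leaves free. Its tail is $\tau(L)=\sum_{\ell\ge L}\pi(\ell)$. We say that $\pi$ has a \emph{polynomial tail} if $\tau(L)\ge L^{-c}$ for all $L\ge2$. We also use
\[
\pi_*(\ell)\propto\frac1{(\ell+2)\log^2(\ell+2)},\qquad\text{for which}\qquad\tau(L)=\Theta(1/\log L).
\]
Up to constant factors, this is the distribution of Elias's delta code for the integers \cite{elias}.

Let $C$ be a class of machines with a prior $p$. We assume that a draw from $p$ is $r$ with positive probability, and is a Gaussian LSTM with positive probability. The class may have other members. To sample from $m_C^n$, draw $u\sim p_u$ and apply $n$ independent draws from $p$ in succession. For a fixed $0<\rho<1$, let
\[
\mix=\sum_{n\ge0}(1-\rho)\rho^n\,m_C^n .
\]
This is the limiting distribution when the string is reset to noise with probability $1-\rho$ at each iteration. It idealizes the buffer algorithm of \cite{bloem}.

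\section{Related work}

\paragraph{Universal data and random networks} Grau-Moya et al.\ \cite{grau} train predictors on the output of a resource-bounded universal machine. Cowsik et al.\ \cite{cowsik} learn the generator of such data by self-play. Lewandowski et al.\ \cite{lewandowski} obtain universal computation from a frozen random network through a trained codebook. Mu\c{s}at \cite{musat} relates the minimal weight norm of looped networks to algorithmic complexity. These works do not concern compositions of independently drawn networks. For those, the best domination bound we know of is Bloem's. Priors that penalize running time are studied in \cite{schmidhuber,filan}.

\paragraph{One-way computation} A chain of finite automata is essentially a one-way iterative array. Chang, Ibarra and Vergis \cite{chang} showed that such arrays accept every language in nondeterministic space $\sqrt n$; see also \cite{ibarra}. This is the closest precedent for Theorem~\ref{thm:doubling}, whose doubling step goes back to Savitch \cite{savitch}. Our task is sampling: we must preserve the probabilities of outputs that are far too long to store. Theorem~\ref{thm:main} repeats random guesses until one is verified, as in Gill's probabilistic simulation of nondeterministic space \cite{gill}. Encoding automata in recurrent networks is classical \cite{minsky,omlin}.

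\paragraph{Lower bounds} Copying is a known obstacle for models with bounded state \cite{jelassi}, and lower bounds for small-space samplers are developed in \cite{cgz}. Our lower bound combines a Hankel rank argument \cite{carlyle} with the fact that iterated random maps forget their past \cite{diaconis}.

\section{In theory}

The argument has three parts. We first reduce domination to the design of short chains of finite automata. We then give two such chains that simulate $U$. Finally we prove that memory must be paid for, and apply both directions to $\mix$.

\subsection{From networks to cascades}

A \emph{transducer} is a deterministic finite automaton that reads one token per step and writes one token, determined by its state and the token just read. We need a form of \cite[Lemma~4.4]{bloem} that holds for all input lengths at once.

\begin{lemma}\label{lem:lstm}
Let $f$ be a transducer. For every sufficiently large width, and then every sufficiently fine precision, a Gaussian LSTM has positive probability of agreeing with $f$ on all inputs.
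\end{lemma}
\begin{proof}
Let $d_h$ be the width. Assign one unit to each pair $(q,a)$ of a state and a token. Let $q_t$ be the state of $f$ after $t$ tokens. Let $\mathbf e_t$ be the indicator vector of the unit $(q_{t-1},\mathbf x_t)$, with $\mathbf e_0=0$.

For $q\ne q_0$, let $\chi_q(\mathbf v)$ be the sum of the coordinates of $\mathbf v$ at those pairs whose transition leads to $q$. Put $\chi_{q_0}=1-\sum_{q\ne q_0}\chi_q$. For every $t\ge0$, the value $\chi_q(\mathbf e_t)$ is $1$ if $q_t=q$ and $0$ otherwise.

Write $\bar{\mathbf h}=\mathbf h/\tanh 1$. Set $A_f=-\lambda$ and $A_g=A_o=\lambda$ in every unit. In unit $(q,a)$ set
\[
A_i=\lambda\bigl(\chi_q(\bar{\mathbf h}_{t-1})-\operatorname{Ham}(\mathbf x_t,a)-\tfrac12\bigr).
\]
The Hamming distance to a fixed token is affine on bit vectors, so this is allowed. Surplus units get $A_i=-\lambda$.

Put $\eta=1/(4d_h)$ and consider the invariant
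\[
\|\mathbf c_t-\mathbf e_t\|_\infty\le\eta,\qquad\|\bar{\mathbf h}_t-\mathbf e_t\|_\infty\le\eta .
\]
It holds at $t=0$. If it holds at $t-1$, then $A_i\ge\lambda/4$ in unit $(q_{t-1},\mathbf x_t)$ and $A_i\le-\lambda/4$ in every other unit. Hence $\mathbf c_t$ and $\bar{\mathbf h}_t$ tend to $\mathbf e_t$ as $\lambda\to\infty$, uniformly over the previous values that the invariant permits. Fix $\lambda$ so that both errors are at most $\eta/2$. To produce an output bit, sum $\bar{\mathbf h}_t$ over the pairs on which $f$ sets that bit to $1$. The sum is within $1/4$ of the correct bit.

The permitted previous values form a compact set that does not depend on $t$. By uniform continuity, small changes of the parameters and small rounding errors alter the result of one step by less than $\eta/2$, and each output sum by less than $1/4$. So the invariant and the outputs are preserved at all times, throughout a ball of parameters. At sufficient precision the rounded Gaussian falls in this ball with positive probability.
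\end{proof}

A \emph{cascade} is a sequence of transducers, called \emph{layers}, applied one after another. All our layers will come from one finite stock, independent of $S$ and $T$. We include in it the identity and the transducer that writes only padding. By Lemma~\ref{lem:lstm} there is an $\alpha>0$ such that $r$, and each member of the stock, is computed by a draw from $p$ with probability at least $\alpha$. If a cascade $G$ has fewer than $n$ layers, we can fill up with identities and end with $r$, which gives
\begin{equation}\label{eq:cascade}
m_C^n(x)\ \ge\ \alpha^n\Pr_{u\sim p_u}\bigl[r(G(u))=x\bigr].
\end{equation}

Since transducers never look ahead, we may picture the layers as running together: at \emph{tick} $t$, the $t$-th token passes through all of them in order. We divide the token into a fixed number of \emph{wires}. A layer copies every wire that it is not said to change.

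\subsection{Building blocks}

\paragraph{Configurations} Cut each work tape of $U$ at its head into two stacks, with the scanned cell on top of one. A \emph{letter} consists of a control state and one symbol for each stack. By adding unused states and symbols we make the number $g$ of letters a power of two. Number the letters from $0$ to $g-1$, with $0$ for the start state and all blanks.

A \emph{configuration} is a word of $S$ letters. Letter $i$ holds the $i$-th symbol from the top of every stack. The first letter holds the control state, and the others carry the start state as filler. Reading the first letter as the most significant digit identifies configurations with $\Z_K$, where $K=g^S$. The initial configuration is $0$.

Given a configuration $a$ and a coin $\beta\in\{0,1\}$, let $F(a,\beta)$ be the next configuration and $o(a,\beta)\in\{0,1,\square\}$ the symbol printed. The coin is the next input bit if $U$ reads in this step, and is ignored otherwise. Symbols pushed below depth $S$ are lost, and a pop brings in a blank at depth $S$. A halted configuration stays fixed and prints $\square$. For every $R\ge T$,
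\begin{equation}\label{eq:run}
\Pr[\text{$R$ steps from $0$ with independent fair coins print $x$}]\ \ge\ m^{T,S}(x).
\end{equation}
Indeed, for each $w$ counted in $m^{T,S}(x)$, the coins that are used spell $w$ with probability $2^{-|w|}$. These events are disjoint, and on each of them the truncation to depth $S$ does not affect the run.

\paragraph{Noise} The first layer of each cascade keeps one bit of the token as the \emph{coin wire} and one letter as the \emph{guess wire}, and clears the rest. These two wires carry independent uniform values at all ticks. A further \emph{data wire} holds a letter or is empty.

\paragraph{Registers} With $k$ layers we can store a number $v\in\Z_{b^k}$, for $b\in\{2,g\}$. Each layer holds one digit, least significant first, and initially $v=0$. At every tick the register reports whether $v=0$ and whether $v=-1$. It then executes a command from the earlier layers: do nothing, $v\leftarrow v\pm1$, or $v\leftarrow bv+e$ for a given digit $e$. For all of this a layer needs only the command, two flags, and a carry, borrow or displaced digit from its predecessor.

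A register may hold a second number $v'$ alongside $v$. It then also supports $v'\leftarrow v$ and $v'\leftarrow bv'$, and reports the leading digit of $v'$. All reports refer to the values before the update. Commands are computed from the wires by single layers, which we leave implicit.

\paragraph{Timing} A wire is delayed by $k$ ticks with $k$ layers, each storing one value. A $k$-bit register that counts the pulses on a wire lets us select every $2^k$-th pulse. We call this a \emph{clock}.

Let $P\le4S$ be the least power of two with $P\ge2S+2$, and divide the ticks into \emph{frames} of length $P$. A register that counts ticks modulo $P$ reports zero at the first tick of each frame. Send this report through a delay line whose layers each write a chosen value on a control wire as it passes. This produces any prescribed control sequence of period $P$ with $O(S)$ layers.

\paragraph{Steps} Suppose that a configuration $a$ arrives on the data wire in $S$ consecutive ticks, with empty ticks before and after. Let $\beta$ be the coin at the first of these $S$ ticks. The \emph{step layer} writes $o(a,\beta)$ on the output wire at that tick, and replaces $a$ by $F(a,\beta)$, delayed by one tick.

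This is a single transducer for all $S$. The move and the printed symbol depend only on $\beta$ and the first letter of $a$. Given these, the new letter $i$ depends only on the old letters $i-1,i,i+1$ and on whether $i$ is $1$, $2$ or larger.

\subsection{Doubling the running time}

Using one step layer for each step of $U$ gives Bloem's bound. We now show that $O(S)$ additional layers double the number of steps, however large it already is. The earlier layers cannot be told where the first half of a run ended. We therefore let them offer a continuation from every configuration in turn, and let the later layers choose.

\begin{theorem}\label{thm:doubling}
There is a constant $c$ such that the following holds for every $\pi$ and all $1\le S\le T$. Put $h=\lceil\log(T/S)\rceil$. For all $n\ge cS(1+h)$ and all $x$,
\[
m_C^n(x)\ \ge\ \alpha^n\,\tau\bigl(cS\,2^{cSh}\bigr)\,m^{T,S}(x).
\]
In particular, if $\pi$ has a polynomial tail, then $O(S\log(2T/S))$ iterations dominate $m^{T,S}$ with loss $O(S\log(2T/S))$.
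\end{theorem}
\begin{proof}
Suppose first that the noise is infinite. A stream \emph{of level $j$} consists of blocks of $P(2K)^j$ ticks, numbered from $0$, with the following properties.
\begin{enumerate}
\item[(a)] An \emph{end wire} pulses exactly at the last tick of each block.
\item[(b)] Block $i$ describes a run of $2^jS$ steps from configuration $i\bmod K$. Its output wire carries the printed bits in order, and padding otherwise. Its data wire carries the $S$ letters of the final configuration, before the last tick, and is empty otherwise.
\item[(c)] The coins of all these runs are jointly independent and fair.
\end{enumerate}

\emph{Level 0.} The blocks are the frames. Take a register with $v,v'\in\Z_K$. At tick $1$ of each frame, set $v'\leftarrow v$. At ticks $2,\dots,S+1$, put the leading digit of $v'$ on the data wire and set $v'\leftarrow gv'$. At tick $P$, increment $v$ and pulse the end wire. Frame $i$ now carries configuration $i\bmod K$.

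Follow this by $S$ step layers. The $k$-th of them takes its coin and writes its output at tick $k+1$. So the coins are distinct and the outputs appear in order. The final configuration occupies ticks $S+2,\dots,2S+1$, all before tick $P$. This gives level $0$ with $O(S)$ layers.

\emph{From level $j$ to level $j+1$.} Collect the blocks into consecutive groups of $2K$. In each half of a group, the runs start from $0,1,\dots,K-1$, in this order. A clock on the end wire, followed by a layer that toggles one bit, tells us which half is current and when a group ends. Add two registers $X,Y\in\Z_K$, in this order.

Decrement $X$ at every end pulse except the last one of a group. Its net change over a group is $-(2K-1)\equiv1\pmod K$. During block $e$ of group $i$, where $0\le e<2K$, we therefore have $X\equiv i-e$. In the first half, select the block during which $X=0$. Its run starts from $i\bmod K$. Call its final configuration $a$.

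Shift each letter on the data wire of this block into $Y$. After these $S$ shifts $Y=a$, whatever its earlier value was. In the second half, decrement $Y$ at every end pulse, and select the block during which $Y=0$. This is exactly the block whose run starts from $a$.

Both selections are known from the first tick of the selected block. One more layer can therefore keep the output wire only in the two selected blocks, the data wire only in the second of them, and the end pulse only at the end of the group. It clears all auxiliary wires, so the next level can reuse them.

The groups now satisfy (a) and (b) for $j+1$. The index of the second selected block depends only on the coins of the first, and all coins in the second half are independent of these. So the concatenated run has independent fair coins. Different groups use disjoint sets of blocks, which gives (c). We have added $O(S)$ layers.

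\emph{Conclusion.} Build level $h$, and add a layer that writes only padding after the first end pulse. The cascade has $O(S(1+h))$ layers. Its readout is the string printed in $2^hS\ge T$ steps from configuration $0$. The result depends only on the first $dP(2K)^h\le cS2^{cSh}$ bits of noise, so it has the same distribution for every finite noise length that is at least this large. Now apply \eqref{eq:cascade} and \eqref{eq:run}.
\end{proof}

Two comments concern the role of the noise.
\begin{enumerate}
\item At $S=T$ the tail factor is $\tau(cT)$, the probability of having enough noise to run the machine. In \cite{bloem} the distribution of the noise length is part of the target distribution instead.
\item The tail condition can be dropped for slightly richer classes. Suppose that $C$ contains a machine that at least doubles the length, as the setup function of \cite{bloem} does, and one that overwrites each bit with a fresh coin. Then $\lceil\log L\rceil+1$ iterations turn any nonempty string into at least $L$ uniform bits. Here $\log L=O(S(1+h))$, so the loss is $O(S\log(2T/S))$ for every $\pi$ with $\pi(0)<1$.
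\end{enumerate}

\subsection{Paying for the memory once}

The preceding cascade has separate registers at every level. We can avoid them by reading a whole run from the noise and merely checking it. The check compares consecutive configurations, which needs no feedback. We give every attempt the same number of steps, so that conditioning on success does not favor short computations.

\begin{theorem}\label{thm:main}
There is a constant $c$ such that for every $\pi$, all $1\le S\le T$, all $n\ge c(S+\log T)$ and all $x$,
\[
m_C^n(x)\ \ge\ \tfrac12\,\alpha^n\,\tau\bigl(2^{cST}\bigr)\,m^{T,S}(x).
\]
In particular, for $\pi=\pi_*$, $O(S+\log T)$ iterations dominate $m^{T,S}$ with loss $O(S+\log T)$.
\end{theorem}
\begin{proof}
Let $R$ be the power of two with $T<R\le2T$. A clock with $O(1+\log T)$ layers divides the frames into \emph{attempts} of $R$ frames each.

In every frame, copy the guess wire to the data wire at ticks $2,\dots,S+1$. Within an attempt this gives independent uniform configurations $a_0,\dots,a_{R-1}$. Let $\beta_i$ be the coin at tick $2$ of frame $i$. Apply one step layer, and then delay the data wire by $P-1$ ticks. Now the output wire carries $o(a_i,\beta_i)$ at tick $2$ of frame $i$. At ticks $2,\dots,S+1$ of frame $i+1$, the data wire carries $F(a_i,\beta_i)$ while the guess wire carries $a_{i+1}$.

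Call an attempt \emph{successful} if
\[
a_0=0\qquad\text{and}\qquad a_{i+1}=F(a_i,\beta_i)\quad\text{for }0\le i<R-1 .
\]
Given the timing signals, one last layer checks this letter by letter with constant memory. Until some attempt has ended in success, this layer writes $\#$ at the first tick of each attempt and copies the output wire at the other ticks. Afterwards it writes only padding. So if there is a successful attempt, the readout returns the bits printed in the first one. The cascade has $O(S+\log T)$ layers.

For each value of the coins, exactly one of the $K^R$ guesses is successful. Success thus has probability $K^{-R}$ and is independent of the coins. Distinct attempts are independent. Among $K^R$ attempts, at least one succeeds with probability
\[
1-(1-K^{-R})^{K^R}\ \ge\ 1-1/e\ >\ \tfrac12,
\]
and, given this, the coins of the first success are independent and fair. These attempts use $dPRK^R\le2^{cST}$ bits of noise. The inequality follows from \eqref{eq:cascade} and \eqref{eq:run}. For $\pi_*$ the tail factor is $\Omega(1/(ST))$, which gives the last claim.
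\end{proof}

\subsection{Memory must be paid for}

We now use finite precision. A \emph{streaming machine} has finitely many states, among them a start state and a halting state. Each state other than the halting state is of one of two kinds.
\begin{itemize}
\item A \emph{reading} state consumes the next input symbol, which is a bit or an end marker. That symbol determines the next state.
\item A \emph{writing} state chooses between two transitions, possibly identical, by a fair coin. Each writes $0$, $1$, $\#$ or nothing.
\end{itemize}
We require that all states are reachable and that no cycle consists of writing states alone. The machine reads the end marker before it halts, and reads nothing after it. Its \emph{result} is the string of bits written after the last $\#$, or all bits written if there is no $\#$.

Call $C$ a \emph{streaming class} if it is finite and each member is computed by a streaming machine. There are finitely many LSTMs of a given size and precision, and each is such a machine. So are the readout, the identity, the setup function of \cite{bloem} (which replaces each bit by a token), and the machine that overwrites bits with coins.

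\begin{lemma}\label{lem:compose}
The composition of streaming machines with $Q_1$ and $Q_2$ states is computed by a streaming machine with at most $Q_1Q_2$ states.
\end{lemma}
\begin{proof}
Keep the pair of states. Run the second machine whenever it is in a writing state. When it wants to read, run the first. A bit written by the first machine is fed to the second at once. If the first writes $\#$, reset the second to its start state and write $\#$. If the first has halted, feed the second the end marker. After its last reset, the second machine reads exactly the result of the first, with fresh coins, so the result is correct.

On a cycle that reads no input, the first machine cannot move, since it has no cycle of writing states. The second cannot move either, since it has no such cycle and never reads after the end marker. Finally, discard the unreachable pairs.
\end{proof}

The next lemma says that a machine with few states rarely prints a square $zz$. It holds for every $\pi$, so information hidden in the length of the noise does not help.

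\begin{lemma}\label{lem:rank}
Let $\nu$ be the distribution of the result of a streaming machine with $Q$ states on input $u\sim p_u$. For every $k\ge1$,
\[
\sum_{z\in\{0,1\}^k}\sqrt{\nu(zz)}\ \le\ Q\sqrt{k+1}.
\]
\end{lemma}
\begin{proof}
Let $H_{yz}=\nu(yz)$ for $y,z\in\{0,1\}^k$. We first show that $H$ has rank at most $(k+1)Q^2$.

Let $\zeta$ be a formal variable. Give weight $\zeta/2$ to a transition that reads a bit, weight $1$ to one that reads the end marker, and weight $1/2$ to each transition from a writing state. The total weight of the halting paths with result $x$ is
\[
G_x(\zeta)=\sum_{\ell\ge0}\Pr\bigl[\text{result }x\bigm||u|=\ell\bigr]\,\zeta^\ell .
\]
Let $E$, $W_0$ and $W_1$ be the weight matrices of the transitions that write nothing, $0$ and $1$. The matrices $W_0,W_1$ are constant, and the entries of $E$ have degree at most one. Every cycle reads a bit, so $E$ is nilpotent at $\zeta=0$. Hence $E^*=\sum_jE^j=(I-E)^{-1}$ exists as a matrix of formal power series, and $\Delta=\det(I-E)$ is nonzero.

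Cut a path with result $yz$ just after it writes the last bit of $y$. The rest of the path writes exactly $z$, and no $\#$. So $G_{yz}=A_yB_z$, where the row vector $A_y$ does not depend on $z$ and
\[
B_z=E^*W_{z_1}E^*\cdots W_{z_k}E^*\omega ,
\]
with $\omega$ the indicator vector of the halting state. By Cramer's rule, $\Delta^{k+1}B_z$ is a vector of $Q$ polynomials of degree at most $(k+1)(Q-1)$. The $B_z$ therefore span a real vector space of dimension at most $(k+1)Q^2$.

Any real linear relation among the $B_z$ also holds among the $G_{yz}$ for each $y$, coefficient by coefficient. Averaging the coefficients with weights $\pi(\ell)$ gives the same relation among the columns of $H$. This proves the rank bound.

Divide each nonzero row $y$ of $H$ by its sum $h_y$. The resulting matrix is substochastic, so its eigenvalues have modulus at most $1$ and its trace is at most its rank. Since $\sum_yh_y\le1$, the Cauchy--Schwarz inequality gives
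\[
\Bigl(\sum_z\sqrt{H_{zz}}\Bigr)^2\le\Bigl(\sum_zh_z\Bigr)\sum_{z:\,h_z>0}\frac{H_{zz}}{h_z}\le(k+1)Q^2 .\qedhere
\]
\end{proof}

More iterations supply more states. However, a long sequence of draws almost always contains a point at which the string is erased, and only the draws after that point matter.

\begin{theorem}\label{thm:lower}
Let $C$ be a streaming class. There are $c,\gamma>0$ such that the following holds for every $\pi$. If $\mu$ is any mixture of the distributions $m_C^n$, or a pointwise limit of such mixtures, then for all $k\ge1$,
\begin{equation}\label{eq:squares}
\sum_{z\in\{0,1\}^k}\sqrt{2^{-k}\mu(zz)}\ \le\ c\,2^{-\gamma k}.
\end{equation}
Consequently, for all sufficiently large $S$ and all $T\ge S$, such a $\mu$ can dominate $m^{T,S}$ only with loss $\Omega(S)$. In particular, it does not dominate $m$.
\end{theorem}
\begin{proof}
Let $Q\ge2$ bound the number of states of the members of $C$, and put $A=|C|Q$. There are $|C|^n$ sequences of $n$ members. Lemmas~\ref{lem:compose} and~\ref{lem:rank} and the subadditivity of the square root give
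\[
\sum_z\sqrt{m_C^n(zz)}\le A^n\sqrt{k+1}.
\]
This also holds for $n=0$, since $p_u(zz)\le4^{-k}$.

An LSTM that writes only padding, followed by $r$, maps every string to the empty string. Two consecutive draws form such a pair with probability at least $\alpha^2$. Fix an integer $D\ge0$. For $n>2D$, split the last $2D$ draws into $D$ pairs. If one of the pairs erases the string, the distribution of the result does not depend on the string that entered these $2D$ draws, and we may replace that string by a sample from $p_u$. Thus $m_C^n\le m_C^{2D}+\nu_n$, where the measure $\nu_n$ has mass at most $(1-\alpha^2)^D$.

Every mixture therefore satisfies $\mu\le\sum_{n\le2D}m_C^n+\nu$, with the same bound on the mass of $\nu$. Applying Cauchy--Schwarz to $\nu$, we obtain
\[
\sum_z\sqrt{2^{-k}\mu(zz)}\ \le\ 2^{-k/2}(2D+1)A^{2D}\sqrt{k+1}+(1-\alpha^2)^{D/2}.
\]
Take $D=\lfloor k/(8\log A)\rfloor$, so that $A^{2D}\le2^{k/4}$. Both terms decay exponentially in $k$, which proves \eqref{eq:squares} for mixtures. The sum is finite, so the bound passes to pointwise limits.

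Now consider the machine that reads $k$ from a prefix code of length $2\log k+O(1)$, reads $k$ further bits $z$, and prints $zz$. With one work tape for $z$ and one for a binary counter, it takes time $O(k)$. Hence there is a constant $c_0$ such that
\[
m^{T,S}(zz)\ge2^{-k}/(c_0k^2)\qquad\text{whenever }T\ge S\ge c_0k .
\]
Suppose that $\mu\ge\kappa\,m^{T,S}$, and take $k=\lfloor S/c_0\rfloor$. The left side of \eqref{eq:squares} is at least $\sqrt{\kappa/c_0}/k$. So $\kappa\le c_0c^2k^22^{-2\gamma k}=2^{-\Omega(S)}$. Since $m\ge m^{T,S}$ for all $S$, the last claim follows.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:lower} together determine the best constant of domination, up to a constant factor in the exponent.

\begin{corollary}
Let $C$ be a streaming class and $\pi=\pi_*$. For all sufficiently large $S$ and all $T$ with $\log T\le S\le T$,
\[
\sup_n\ \min_{x:\,m^{T,S}(x)>0}\ \frac{m_C^n(x)}{m^{T,S}(x)}\ =\ 2^{-\Theta(S)} .
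\]
\end{corollary}

\subsection{The mixture as a space prior}

The distribution $\mix$ enjoys the guarantees above for all $S$ and $T$ at once. It also satisfies a converse for each individual string: whatever is likely under $\mix$ is likely under programs that use little memory.

\begin{theorem}\label{thm:mix}
Let $\pi=\pi_*$. There are $a,c>0$ such that for all $x$,
\[
\mix(x)\ \ge\ c\sum_{w:\,U(w)=x}2^{-|w|-a\spc(w)}\,t(w)^{-a}.
\]
If $C$ is a streaming class, there are also $b,c'>0$ such that for all $x$,
\[
\mix(x)\ \le\ c'\sum_{w:\,U(w)=x}2^{-|w|-b\spc(w)}.
\]
\end{theorem}
\begin{proof}
Take the least $n$ allowed in Theorem~\ref{thm:main}. Since $\mix\ge(1-\rho)\rho^nm_C^n$, there is an $a'$ with $\mix\ge c\,2^{-a'S}T^{-a'}m^{T,S}$ for all $S\le T$. Sum these inequalities with weights $2^{-S-1}T^{-2}$, whose total is less than $1$. For each $w$, keep only the term with $S=\spc(w)$ and $T=t(w)$. This gives the first claim with $a=a'+2$.

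For the second claim we sample a distribution that dominates $\mix$, in small space. Let $\pi_j(\ell)=2^{-j}(1-2^{-j})^\ell$ for $j\ge1$. At $j=\lceil\log(\ell+2)\rceil$ we have $\pi_j(\ell)\ge1/(8(\ell+2))$. Hence $\pi_*\le c\sum_jj^{-2}\pi_j$. Choose $\rho<\rho'<1$ and a distribution $p'$ on $C$, with dyadic rational values, such that $\rho p\le\rho'p'$. Let $\mu_{n,j}$ be the $n$-th iterate under $p'$ and $\pi_j$. Then
\begin{equation}\label{eq:envelope}
\mix\le c\sum_{n,j}(\rho')^nj^{-2}\mu_{n,j}.
\end{equation}

Given $n$ and $j$, a Turing machine can sample $\mu_{n,j}$ exactly in space $O(1+n+\log j)$, as follows. It draws and stores $n$ members of $C$, and simulates their composition as in Lemma~\ref{lem:compose} (the identity if $n=0$). When an input symbol is needed, it flips $j$ coins, and supplies the end marker if all are zero and a fresh bit otherwise. This is a Markov chain that halts almost surely and whose states take $O(1+n)$ bits.

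It remains to handle $\#$, because our output tape cannot be erased. First run the chain to the end without printing. Record the state $q$ entered by its last transition that writes $\#$, or the start state if there is none. The probability of a path factors at that transition. So, given $q$, the rest of the path is distributed as the chain from $q$ conditioned to write no $\#$.

The conditioned chain is again Markov, and we sample it afresh from $q$, one transition at a time. From the current state, make independent silent trial runs until one halts without writing $\#$. Execute the first transition of that trial, print its bit if it has one, and repeat. This process halts almost surely and stores only a constant number of states. Its output has distribution $\mu_{n,j}$.

Finally, let the machine read $(n,j)$ from a prefix code of length at most $2\log(n+1)+\frac32\log j+O(1)$. Elias codes achieve this and can be decoded within the same space. By the efficiency of $U$ there is a constant $c_1$, independent of $b$, with
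\[
\sum_{w:\,U(w)=x}2^{-|w|-b\spc(w)}\ \ge\ c\sum_{n,j}(n+1)^{-2}j^{-3/2}\,2^{-bc_1(1+n+\log j)}\mu_{n,j}(x).
\]
Choose $b>0$ so that $bc_1\le1/2$ and $2^{-bc_1}>\rho'$, and compare with \eqref{eq:envelope}.
\end{proof}

A bound in terms of space also helps programs that use a great deal of it. Williams \cite[Theorem~1.1]{williams} proved that, for $t(N)\ge N$, a language decided by a multitape Turing machine in time $O(t(N))$ is decidable in space $O(\sqrt{t(N)\log t(N)})$.

\begin{corollary}\label{cor:sqrt}
Let $\pi=\pi_*$. If $U(w)=x$ in $t\ge2$ steps, then
\[
-\log\mix(x)=O\bigl(|w|+\sqrt{t\log t}\bigr).
\]
\end{corollary}
\begin{proof}
Consider the tuples $(w,1^t,1^i,\beta)$ such that $U$, on input $w$, prints $\beta$ as its $i$-th bit within $t$ steps. This language is decidable in linear time. By Williams's theorem it is decidable in space $O(\sqrt{N\log N})$ on inputs of length $N$.

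Let a machine read and store self-delimiting codes of $w$ and $t$, which have total length $O(|w|+\log t)$. It prints $x$ by running the decider for $i=1,\dots,t$ and both values of $\beta$. The decider's input has length $O(t)$ and need not be written down, since a counter can stand for its input head. The space used is $S=O(|w|+\sqrt{t\log t})$. After reading its input the machine is deterministic and halts, so its time is $2^{O(S)}$. Apply the first part of Theorem~\ref{thm:mix} to the corresponding program of $U$.
\end{proof}

\section{In practice}

We report no experiments, but the bounds have a direct meaning for a model that has learned $\mix$ exactly. Its cumulative log loss on the bits of $x$ is the negative logarithm of the probability that a sample begins with $x$. This is at most $-\log\mix(x)$.

Suppose that one machine, given $N$, samples a distribution $q_N$ on $N$-bit strings in space $O(\log N)$ and time $N^{O(1)}$. Examples are finite automata driven by fair coins, the digits of consecutive integers, and bracket sequences generated with a depth counter. Sources of these three kinds appear among the benchmarks of \cite{bloem}. Describing $N$ costs $O(\log N)$ bits, so $m^{T,S}\ge N^{-O(1)}q_N$ for some $S=O(\log N)$ and $T=N^{O(1)}$. Our theorems then bound the excess log loss over $q_N$, on every string, as follows.

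\begin{center}
\begin{tabular}{lll}
\toprule
Bound & Iterations & Excess log loss\\
\midrule
One network per step \cite{bloem} & $T+2$ & $O(T)$, where $T\ge N$\\
Theorem~\ref{thm:doubling}, polynomial tail & $O(\log^2N)$ & $O(\log^2N)$\\
Theorem~\ref{thm:main}, $\pi=\pi_*$ & $O(\log N)$ & $O(\log N)$\\
\bottomrule
\end{tabular}
\end{center}

In the last two rows the excess per bit tends to zero. For copying it does not. If $C$ is a streaming class and $z$ is uniform on $\{0,1\}^k$, then \eqref{eq:squares} and Jensen's inequality show that $\mix$ needs at least $(1+2\gamma)k-O(1)$ bits on average to encode $zz$, where $k$ bits would do.

\section{Discussion}

A chain of independent finite-precision networks has a memory proportional to its length, and the probability of drawing a particular useful chain falls exponentially with that length. Running time is much cheaper, because it can be laid out along the string. This is why the iteration reaches very long computations at small loss, and also why no amount of iteration makes it universal.

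\subsection{Limitations and future work}

\paragraph{Length of the noise} Our results concern probabilities, and do not give an efficient sampler. Theorem~\ref{thm:doubling} uses noise of length exponential in the number of iterations, and Theorem~\ref{thm:main} may use doubly exponential length. The constant $\alpha$ is very small, as is its counterpart in \cite{bloem}. Like Bloem's theorem, ours describe the idealized process and not its implementation on sequences of length $512$.

\paragraph{Remaining gaps} When $\tau$ decays polynomially, our upper and lower bounds on the loss differ by a factor $O(\log(2T/S))$. Closing this gap resembles the old question of whether one-way arrays can simulate all linear-space computations \cite{chang,ibarra}. We also do not know whether Theorem~\ref{thm:main} holds without the start mark. Finally, the two sides of Theorem~\ref{thm:mix} have the same form on programs with $t(w)\le2^{O(\spc(w))}$, but we have not matched them on randomized programs that run for longer.

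\end{document}
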